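# A Short Analysis of Forward and Reverse Auction for Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Nonlinear Resource Allocation Problem (RAP) asks how to split $N$ divisible resources among tasks with convex, non-increasing costs, over a bipartite network with $A$ arcs and positive gains. Bangla and Castañón proposed $\epsilon$-scaled forward and reverse auctions for RAP and bounded their work in terms of a constant $\Gamma$ determined by the gains. We give a short, self-contained proof of their complexity theorem. One weighted sum replaces flow decomposition, and one count of operations serves both auctions. We recover their bounds on source price changes with the same constants, provided that sinks move their prices no further than necessary, and apart from one extra price rise per source in a tie, which we show can occur. For fixed algorithm parameters, we also lower the bound on arc pushes per scaling phase to $O(N^2A\Gamma)$, and to $O(NA\Gamma)$ under their path-growing rule.**

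## I. INTRODUCTION

Nonlinear Resource Allocation Problems (RAP) arise when several kinds of effort must be shared among tasks with diminishing returns, as in optimal search. They are convex flow problems on networks with gains, where a cycle can create or destroy flow.

Tseng and Bertsekas [2] analyzed $\epsilon$-relaxation on such networks, using pushes around cycles and a gain-dependent constant. Bangla and Castañón [1] combined this approach with second-best bidding to obtain forward and reverse auctions for RAP. Végh [3] gave a polynomial algorithm for concave generalized flows by a different method, which does not bound the work of these auctions.

The main result of [1] is its Proposition 4, which bounds the price changes of each source in a scaling phase, together with the operation counts deduced from it. The proof has two parts. First, the conformal realization theorem decomposes the difference of two flows into paths and cycles. Second, Propositions 2 and 3 of [1] examine, for each auction, how the admissible graph evolves between successive source price changes. These proofs are outlined in [1], with details deferred to [4]. Our comparison is with the outlines.

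In this paper, we replace the first part by a single sum (Lemma 2) and the second by a single count over the whole auction (Proposition 1). No outside flow theorem is needed, and the ratio $C$ of the largest to the smallest gain disappears. For fixed parameters $\beta$ and $\theta$, the bounds per scaling phase compare as follows.

| Operation | Bound in [1] | Theorem 1 |
|---|---|---|
| Source price changes | $O(N\Gamma)$ | $O(N\Gamma)$ |
| Sink price changes | $O(A\Gamma C)$, substantive ones only | $O(A\Gamma)$, all of them |
| Cycle pushes | $O(N^2A\Gamma+NA\Gamma C)$ | $O(A\Gamma)$ |
| Arc pushes | $O(N^3A\Gamma+N^2AC)$ | $O(N^2A\Gamma)$; $O(NA\Gamma)$ with path growing |

Two details matter for the exact constants. At a kink of a cost, where [1] defers its price map to other papers, we use the nearest consistent price. Also, the printed bound on price rises must be increased by one after a certain tie.

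Several ingredients are borrowed. Chaining slackness inequalities along paths and cycles follows [1], [2]. Summing flow over a reachable set and charging saturating pushes to price changes are standard for push-relabel methods [5]. Our weights are a form of the extremal-gain labels used for generalized flows [6], [3, Sec. 4.2].

Section II sets up the problem. Sections III and IV describe the auctions and count their operations. Section V proves the main theorem, Section VI gives examples for the two details above, and Section VII concludes.

## II. PROBLEM FORMULATION

We are given a bipartite graph with $N$ sources, $A$ arcs and no isolated nodes. Source $i$ has supply $s_i>0$ and adjacent sinks $\mathcal T_i$. Arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a closed, convex, non-increasing cost $f_j:[0,\infty)\to\mathbb R$. For a flow $\mathbf x\ge0$ and demands $\mathbf z\ge0$, define the totals and *surpluses*

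$$y_i=\sum_j x_{ij},\qquad y_j=\sum_i c_{ij}x_{ij},\qquad g_i=s_i-y_i,\qquad g_j=y_j-z_j .$$

The pair $(\mathbf x,\mathbf z)$ is *feasible* if all surpluses vanish. RAP is to minimize $f(\mathbf z)=\sum_jf_j(z_j)$ over feasible pairs.

The prices consistent with demand $z$ form the closed interval $P_j(z)=-\partial f_j(z)\subseteq[0,\infty)$. By convexity,

$$z<z',\quad p\in P_j(z),\quad p'\in P_j(z')\quad\Longrightarrow\quad p\ge p'. \tag{1}$$

Given source prices $\mu_i$ and sink prices $p_j$, let $r_{ij}=\mu_i-c_{ij}p_j$. A state $(\mathbf x,\mathbf z,\boldsymbol\mu,\mathbf p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $p_j\in P_j(z_j)$ for every sink and

$$r_{ij}\ge0\ \text{ on all arcs},\qquad r_{ij}\le\epsilon\ \text{ if }x_{ij}>0. \tag{2}$$

A feasible $\epsilon$-CS state is nearly optimal, since every feasible $(\mathbf x^*,\mathbf z^*)$ satisfies

$$f(\mathbf z)-f(\mathbf z^*)\le\sum_jp_j(z_j^*-z_j)=\sum_{(i,j)}r_{ij}(x_{ij}-x_{ij}^*)\le\epsilon\sum_is_i. \tag{3}$$

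A path may cross $(i,j)$ from $i$ to $j$, with gain $c_{ij}$, or from $j$ to $i$, with gain $1/c_{ij}$. Its gain $\gamma_{\mathcal P}$ is the product of these factors. Let $\Gamma_{\mathcal P}$ be the sum, over the sources of $\mathcal P$, of the gain from the start of $\mathcal P$ to that source. A starting source contributes 1, and is counted only once in a cycle. As in [1], put

$$\Gamma=\max_{\mathcal H}\Big\{\Gamma_{\mathcal H}+\gamma_{\mathcal H}\max_{\mathcal C:\ \gamma_{\mathcal C}<1}\frac{\Gamma_{\mathcal C}}{1-\gamma_{\mathcal C}}\Big\}\ \ge 1. \tag{4}$$

Here $\mathcal H$ ranges over simple paths and $\mathcal C$ over simple cycles, and an empty inner maximum is zero. We need only paths and cycles that start at sources; admitting others can only increase $\Gamma$.

## III. FORWARD AUCTION

We restate the algorithm of [1], correcting evident misprints. Its bid and reject lists are one way to make the choices left open below, and our bounds hold for all choices.

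Fix $\epsilon>0$ and $\beta\in(0,1/2)$. An arc is *best* if $r_{ij}<\beta\epsilon$. It is *worst* if $x_{ij}>0$ and $r_{ij}>(1-\beta)\epsilon$. No arc is both. The *admissible graph* contains $i\to j$ for each best arc and $j\to i$ for each worst arc. A node is *active* if its surplus is positive.

Pushes raise the flow on best arcs and lower it on worst arcs.

- An *arc push* moves an active node's imbalance along an admissible arc, in full or until the arc is empty.
- A *cycle push* at an active source $i$ sends flow around an admissible cycle with no repeated source. It changes no surplus other than $g_i$, and stops when an arc is empty or $g_i=0$.

A push is *saturating* if it empties an arc. For $S\subseteq\mathcal T_i$, let $m_i(S)=\max_{l\in S}c_{il}p_l$, with $\max\emptyset=-\infty$.

The auction starts from an $\epsilon$-CS state with $g_j=0$ at every sink. It performs *iterations*, each a bidding phase at one active source, until none is active.

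**Bidding Phase** (repeat while source $i$ is active):

**Step 1:** (Update or choose) If no admissible arc leaves $i$, *update* $\mu_i:=m_i(\mathcal T_i)$. Otherwise choose an admissible arc $i\to j$ and perform Step 2 or Step 3.

**Step 2:** (Cycle) Make a cycle push that begins with $i\to j$.

**Step 3:** (Bid) Quote $\hat\mu_i=\mu_i$. If $i\to j$ is the only admissible arc leaving $i$, the *second-best* price $\hat\mu_i=m_i(\mathcal T_i\setminus j)$ may be quoted instead. Push along $i\to j$ and run the allocation phase at $j$. If no admissible arc then leaves $i$, the source may make a *closing update* $\mu_i:=m_i(\mathcal T_i)$, even if it is no longer active. It must do so if it quoted the second-best price.

**Allocation Phase** (repeat while sink $j$ is active):

Either push along an admissible arc leaving $j$, or make the following *update*, provided that it changes $p_j$ or $z_j$. Put $\hat\mu_k=\mu_k$ for $k\ne i$, and define

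$$\text{target}=\text{the point of }P_j(y_j)\text{ nearest to }p_j,\qquad \text{limit}=\max_{k:\,x_{kj}>0}\frac{\hat\mu_k-\epsilon}{c_{kj}} .$$

Move $p_j$ toward the target, but not past the limit. Then move $z_j$ toward $y_j$ as far as $p_j\in P_j(z_j)$ permits.

If the target is reached, then $g_j=0$. Otherwise the update is *blocked*, and an arc attaining the limit is admissible from $j$. So some operation is always available. The bidder's term in the limit is the bid price of [1].

Two scheduling rules appear in [1]. To state them, call an iteration a *relay* if it consists only of two non-saturating pushes $i\to j\to k$ and leaves $k$ active.

- **Full test.** Sources are taken in any order. Step 2 is used whenever the chosen arc lies on an admissible cycle.
- **Path growing.** After a relay, $k$ goes next. If $k$ has already bid in the current unbroken run of relays, it begins by pushing around the cycle just closed.

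Relays do not change the admissible graph, so that cycle is admissible.

## IV. REVERSE AUCTION

The reverse auction starts with $g_i\le0$ at all sources and $g_j=0$ at all sinks. It uses the same steps and rules, with the following changes.

1. A node is active if its surplus is negative.
2. The admissible graph contains $i\to j$ for each worst arc and $j\to i$ for each best arc.
3. $m_i(S)=\min\{c_{il}p_l+\epsilon:\ l\in S,\ x_{il}>0\}$, with $\min\emptyset=+\infty$.
4. The limit is $\min_k\hat\mu_k/c_{kj}$, over all arcs into $j$.

Since $y_i\ge s_i>0$, updated source prices are finite. If $P_j(y_j)$ is empty, the target is $+\infty$. In that case $y_j=0$, so the bidder has flow on another arc and the limit is finite.

We call a reverse bid *tied* if $x_{ij}=-g_i$, so that it empties the arc and cancels the deficit at once.

### A. Termination of both auctions

*Lemma 1:* The forward (respectively, reverse) auction has the following properties.

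(a) Prices only drop (rise), and each source update moves the price by at least $\beta\epsilon$.

(b) $\epsilon$-CS always holds, except possibly on the bid arc before Step 3 is complete.

(c) No surplus passes from nonnegative to negative (from nonpositive to positive).

*Proof:* We use induction over the operations.

(a) For sinks, this follows from (1). A source with no admissible arc has $r_{il}\ge\beta\epsilon$ on all its arcs (respectively, $r_{il}\le(1-\beta)\epsilon$ on all its arcs with flow). This gives the claim for sources.

(b) Flow is added only to best arcs, and source updates preserve (2). The limit keeps the arcs into $j$ within (2), except that the bidder is protected only at its quoted price. Suppose that price was second-best. If $i\to j$ is still admissible after the allocation, it satisfies (2). Otherwise the closing update restores (2):

- In the forward auction, it sets $\mu_i=\max\{\hat\mu_i,c_{ij}p_j\}$, and the limit ensures $\hat\mu_i\le c_{ij}p_j+\epsilon$ if $x_{ij}>0$.
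- In the reverse auction, it sets $\mu_i=\min\{\hat\mu_i,c_{ij}p_j+\epsilon\}$, or $\mu_i=\hat\mu_i$ if $x_{ij}=0$, and the limit ensures $\hat\mu_i\ge c_{ij}p_j$.

(c) Arc pushes and sink updates never remove more than the imbalance present, and a cycle push stops if $g_i$ reaches zero. ■

*Proposition 1:* Suppose no source makes more than $K$ updates in a forward or reverse auction, and let $Q=A(K+1)$. Then the auction terminates after at most $5Q$ updates and cycle pushes in total. It makes $O(N^2Q)$ arc pushes under the full test, and $O(NQ)$ under path growing.

*Proof:* An *epoch* of arc $(i,j)$ is a maximal period during which $\mu_i$ is constant. There are at most $Q$ epochs over all arcs. Call an operation an *event* if it is of one of four kinds.

1. *Source updates.* There are at most $NK$.

2. *Saturating pushes.* Within an epoch, $r_{ij}$ is monotone. So the increases of $x_{ij}$ all precede, or all follow, its decreases, and the arc is emptied at most once. There are at most $Q$ such pushes.

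3. *Blocked sink updates.* After one of these, $z_j$ can move no further at the current price. Hence the blocked updates of a sink end at distinct prices. A limit set by a true source price is determined by an arc and its epoch, which accounts for at most $Q$ of them. A second-best quote blocks at most once and then forces a closing update, which accounts for at most $NK$ more.

4. *Operations that reduce the number of active nodes.* This number starts at no more than $N$. Only a saturating push can increase it, and only by one. There are at most $N+Q$ such operations.

Since $N\le A$, there are at most $5Q$ events. Unblocked sink updates and non-saturating cycle pushes are of the fourth kind. Therefore every non-event is an arc push that moves a whole imbalance to a node that was inactive and becomes active.

A non-event bid followed at once by a non-event push ends the iteration. So an iteration contains at most three consecutive non-events, and the iterations containing events make $O(Q)$ pushes in total.

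Every other iteration is a relay. Consider a run of consecutive event-free iterations, during which the admissible graph is fixed. Under path growing its bidders are distinct, so its length is at most $N$. Under the full test, none of the at most $N$ imbalances returns to a source it has left, since the arc it left by would lie on an admissible cycle. The length is then at most $N^2$. There are at most $5Q+1$ maximal runs, and each relay makes two pushes. ■

## V. $\epsilon$-SCALING

A *scaling phase* runs the forward auction and then the reverse auction, starting from an $\epsilon$-CS state with $g_j=0$ at every sink.

### A. Starting a phase

Between phases, $\epsilon$ is divided by a fixed $\theta>1$ and the source prices are kept. The new starting state can be built in $O(A)$ operations, as in the following shortened form of the procedure in [1]. Empty every arc with $r_{ij}>\epsilon$. At each sink with a deficit, make one reverse update with $\hat{\boldsymbol\mu}=\boldsymbol\mu$. If it is blocked, push the remaining deficit along a blocking arc, which has $r_{ij}=0$.

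Our analysis does not depend on this procedure. It needs only the hypothesis of [1, Prop. 4], for some $\theta\ge0$:

**(H)** The initial source prices $\boldsymbol\mu^0$ belong to some feasible $\theta\epsilon$-CS state $(\mathbf x^0,\mathbf z^0,\boldsymbol\mu^0,\mathbf p^0)$.

The final state of the preceding phase is such a state.

### B. Bounding the prices

The next lemma compares two states. Exchanging their roles will turn the forward bound into the reverse bound.

*Lemma 2:* Let $(\mathbf x,\boldsymbol\mu,\mathbf p)$ and $(\mathbf x',\boldsymbol\mu',\mathbf p')$ satisfy (2) with tolerances $\alpha\ge0$ and $\alpha'\ge0$. For sources $i$ and sinks $j$, put

$$\Delta_i=\mu_i'-\mu_i,\qquad\Delta_j=p_j'-p_j,\qquad b_i=y_i'-y_i,\qquad b_j=y_j-y_j'.$$

Suppose $b_v\ge0$ at every node $v$ with $\Delta_v>0$. Then every source $a$ with $b_a>0$ satisfies

$$\Delta_a+\alpha\le(\alpha+\alpha')\Gamma .$$

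*Proof:* Let $\eta=\alpha+\alpha'$. Form a directed graph $D$ containing $i\to j$ if $x_{ij}'>x_{ij}$, and $j\to i$ if $x_{ij}'<x_{ij}$. Since $\Delta_i-c_{ij}\Delta_j=r_{ij}'-r_{ij}$, condition (2) gives

$$\Delta_i+\alpha\le\eta+c_{ij}\Delta_j\ \text{ if }i\to j,\qquad \Delta_j\le(\Delta_i+\alpha)/c_{ij}\ \text{ if }j\to i.$$

Chain these inequalities along a simple path $\mathcal H$ of $D$ from $a$ to $v$, or around a simple cycle $\mathcal C$ of $D$ starting at a source $k$. This gives

$$\Delta_a+\alpha\le\eta\Gamma_{\mathcal H}+\gamma_{\mathcal H}\Delta_v,\qquad(1-\gamma_{\mathcal C})(\Delta_k+\alpha)\le\eta\Gamma_{\mathcal C}. \tag{5}$$

(If $v$ is a source, its own term in $\eta\Gamma_{\mathcal H}$ covers the leftover $\gamma_{\mathcal H}\alpha$.)

Suppose $\Delta_a+\alpha>\eta\Gamma$. By (4) and the first inequality in (5), every node reachable from $a$ has $\Delta_v>0$, and hence $b_v\ge0$. By (4) and both inequalities with $v=k$, no reachable cycle has gain below 1.

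For reachable $v$, we may therefore define $w_v>0$ as the maximum of $1/\gamma_{\mathcal P}$ over paths $\mathcal P$ of $D$ from $a$ to $v$. Put $w_v=0$ elsewhere. Extending a path by one arc shows that $w_i\le c_{ij}w_j$ if $i\to j$, and $w_i\ge c_{ij}w_j$ if $j\to i$. Thus

$$0<w_ab_a\le\sum_vw_vb_v=\sum_{(i,j)}(x_{ij}'-x_{ij})(w_i-c_{ij}w_j)\le0,$$

a contradiction. ■

*Proposition 2:* Assume (H). Throughout the forward auction, every source satisfies

$$\mu_i^0-\mu_i\le\big((\theta+1)\Gamma-1\big)\epsilon. \tag{6}$$

In the reverse auction,

$$\mu_i-\mu_i^0\le\big((\theta+1)\Gamma-\theta\big)\epsilon \tag{7}$$

holds whenever $i$ is active outside Step 3, and after every update of $i$ other than a closing update of a tied bid.

*Proof:* We apply Lemma 2 to the current state and the reference state in (H).

*Forward auction.* Take the current state as unprimed, so that $\alpha=\epsilon$ and $\alpha'=\theta\epsilon$. A source with $\Delta_i>0$ has been active, so $b_i=g_i\ge0$ by Lemma 1(c). A sink with $\Delta_j>0$ has $y_j\ge z_j\ge z_j^0$ by (1), so $b_j\ge0$. Lemma 2 gives (6) for every active source whenever $\epsilon$-CS holds.

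*Reverse auction.* Take the current state as primed, so that $\alpha=\theta\epsilon$ and $\alpha'=\epsilon$. Every source has $b_i=-g_i\ge0$. A sink with $\Delta_j>0$ has $y_j\le z_j\le z_j^0$, so $b_j\ge0$. Lemma 2 gives (7) for every active source whenever $\epsilon$-CS holds.

*Closing updates with $g_i=0$.* In this remaining case, the bid on $(i,j)$ cleared $g_i$ and nothing was pushed back to $i$. As the bid was not tied, $x_{ij}>0$. The arc has ceased to be admissible, so $p_j$ moved during the allocation.

Let $\tilde{\mathbf x}$ be the flow at the last such move. It agrees with the current flow on the arcs of $i$. So, by Lemma 1(b), it satisfies (2) with the current prices. The sign conditions above hold for $\tilde{\mathbf x}$ for the same reasons as before.

At $j$ the sign condition is strict: $\Delta_j>0$ implies $b_j>0$. Indeed, in the forward auction the target of the last move was $\max P_j(\tilde y_j)$. If $\tilde y_j\le z_j^0$, then $p_j\ge\max P_j(\tilde y_j)\ge p_j^0$ by (1). Likewise, in the reverse auction, $\tilde y_j\ge z_j^0$ would give $p_j\le\min P_j(\tilde y_j)\le p_j^0$.

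Now lower $\tilde x_{ij}$ slightly in the forward case, or raise it slightly in the reverse case. The hypotheses of Lemma 2 persist and $b_i$ becomes positive. This gives (6) or (7). ■

### C. Complexity

*Theorem 1:* Assume (H), and run the auctions of Sections III and IV, with nearest-price targets, under either scheduling rule. Then the scaling phase ends in a feasible $\epsilon$-CS state, and the following hold.

(a) Each source makes at most $((\theta+1)\Gamma-1)/\beta$ price drops.

(b) Each source makes at most $(\theta+1)(2\Gamma-1)/\beta$ price rises, not counting its last rise if that is the closing update of a tied bid.

(c) For fixed $\beta$ and $\theta$, the phase makes $O(N\Gamma)$ source price changes, $O(A\Gamma)$ sink price changes and $O(A\Gamma)$ cycle pushes. It makes $O(N^2A\Gamma)$ arc pushes under the full test, and $O(NA\Gamma)$ under path growing.

*Proof:* Each drop is at least $\beta\epsilon$, so (6) gives (a). By Proposition 1, the forward auction terminates, leaving no positive surplus.

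Each rise is also at least $\beta\epsilon$. The rises begin at a price satisfying (6), and the counted ones end at a price satisfying (7). If the latest rise closes a tied bid, we apply (7) just before that bid, when the source was active. The right sides of (6) and (7) add up to $(\theta+1)(2\Gamma-1)\epsilon$, which gives (b).

By Proposition 1, the reverse auction terminates. By Lemma 1(c), it creates no positive surplus, so the final state is feasible. Proposition 1 with $K=O(\Gamma)$ gives (c). ■

To run the whole algorithm to a tolerance $\bar\epsilon>0$, suppose the right derivatives $f_j^+(0)$ are finite, as the initialization in [1] requires. Start from

$$\mathbf x=\mathbf 0,\quad\mathbf z=\mathbf 0,\quad p_j=-f_j^+(0),\quad\mu_i=\max_{j\in\mathcal T_i}c_{ij}p_j,\quad\epsilon^0=\max\{\bar\epsilon,\max_i\mu_i\}.$$

Any feasible pair $(\mathbf x^0,\mathbf z^0)$, with sink prices $-f_j^+(z_j^0)$, satisfies $\epsilon^0$-CS with these source prices. So (H) holds in the first phase, and hence in every phase. After $O(1+\ln(\epsilon^0/\bar\epsilon))$ phases, each bounded by Theorem 1, the solution is feasible. By (3), its cost is within $\bar\epsilon\sum_is_i$ of the optimum.

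## VI. EXAMPLES

Both examples have one source with unit supply, unit gains, $\epsilon=1$, $\beta=0.4$ and $\theta=0$. Thus $\Gamma=1$.

*The extra rise can occur.* Take two sinks, with $f_1(z)=-2z$ and $f_2(z)=-4\min\{z,1\}$. Hypothesis (H) holds with $\mathbf x^0=(0,1)$, $\mathbf p^0=(2,2)$ and $\mu^0=2$. Start from $\mathbf x=\mathbf z=(1,1)$ and $\mathbf p=(2,1.5)$.

1. No arc is worst, so $\mu$ rises to $2.5$.
2. The source withdraws its unit from sink 2, quoting the second-best price 3. The sink is blocked at $p_2=3$ and returns the deficit. Then $\mu$ rises to 3.
3. The source withdraws its unit from sink 1 in a tied bid, and the sink absorbs the deficit. The closing update, which [1] prescribes when the bid list is empty, raises $\mu$ to 4.

There are three rises, while $(\theta+1)(2\Gamma-1)/\beta=2.5$. So the bound printed in [1] needs the correction in Theorem 1(b).

*The choice at a kink matters.* Take one sink, with $f(z)=-4\min\{z,1\}$. Start from $x=z=0$ and $\mu=p=4$. Hypothesis (H) holds with $x^0=1$ and $p^0=4$, and Theorem 1(a) allows no price drop. After the bid, the consistent prices are $P(1)=[0,4]$. If the sink aimed at the far end of this interval, its price would fall and the source would drop its price once.

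## VII. CONCLUSIONS

The complexity of forward and reverse auction for RAP follows from one comparison of two states and one count of events. With nearest-price targets, this recovers the constants of [1], apart from a necessary extra rise in a tie. It also improves the operation bounds of [1] and removes their dependence on $C$. The bounds still depend on $\Gamma$, which can be large when a cycle has gain close to 1.

## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Forward and reverse auction algorithms for nonlinear resource allocation," in *Proc. 52nd IEEE Conference on Decision and Control*, Florence, Italy, Dec. 2013.

[2] P. Tseng and D. P. Bertsekas, "An $\epsilon$-relaxation method for separable convex cost generalized network flow problems," *Mathematical Programming*, vol. 88, no. 1, pp. 85–104, 2000.

[3] L. A. Végh, "Concave generalized flows with applications to market equilibria," arXiv:1109.3893.

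[4] A. K. Bangla, "Auction algorithms for generalized nonlinear network flow problems," Ph.D. dissertation, Boston University, 2013.

[5] A. V. Goldberg and R. E. Tarjan, "A new approach to the maximum-flow problem," *Journal of the ACM*, vol. 35, no. 4, pp. 921–940, 1988.

[6] A. V. Goldberg, S. A. Plotkin, and É. Tardos, "Combinatorial algorithms for the generalized circulation problem," *Mathematics of Operations Research*, vol. 16, no. 2, pp. 351–381, 1991.
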